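# Tight Worst-Case Guarantees on the Numerical Precision of Linear Classifiers

Claude

*Autonomous unpublished manuscript*

## Abstract

Precision analyses of neural networks allow the fixed-point network to disagree with its floating-point counterpart with some probability $p$. We determine how many weight bits this allowance saves, for the worst linear classifier and input distribution and the best quantizer. With $n$ inputs of $B_A$ bits, exact agreement is always possible with $(1+o(1))\,n(B_A+\frac12\log_2 n)$ bits per weight. We prove that the same number is necessary for every fixed $p<1/2$. Thus Håstad's lower bound on the weights of a threshold gate holds, with its leading constant, even when 49% of the decisions may be wrong.

More generally, let the fixed-point network have $S$ threshold units in its first layer, followed by arbitrary processing of their outputs. If $S/(1-2p)\le n^c$ for a fixed $c<1/2$, the first layer needs
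$$(1-o(1))\,n\Big(B_A+\tfrac12\log_2 n-\log_2\frac{S}{1-2p}\Big)$$
bits per weight in the worst case. We match this bound when $S=1$ or $p\ge1/\log_2 n$.

## 1. Introduction

The storage and arithmetic that a neural network consumes depend on its word lengths. Sakr, Kim & Shanbhag (2017) proposed choosing these analytically. Under an additive noise model, they bounded the probability that quantization changes a decision by
$$p_m\le \Delta_A^2E_A+\Delta_W^2E_W. \tag{1}$$
Here $\Delta_A$ and $\Delta_W$ are the activation and weight step sizes, and $E_A$ and $E_W$ depend on the network and the input distribution. They also gave a Chernoff-type bound that decays doubly exponentially in the precision.

Two features of this approach suggest room for improvement. It analyzes rounding, whereas a designer may rescale or retrain. It also tolerates some mismatch, so a quantizer may give up on the most difficult inputs. We determine the worst-case value of these two freedoms when the floating-point model is a single neuron.

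### 1.1. Related Work

Mismatch bounds for linear classifiers appear in Sakr et al. (2016). Later theory for post-training quantization mostly measures the error in a layer's numerical output. It includes algorithms (Zhang et al., 2022), information-theoretic limits (Lifar et al., 2026), and minimax lower bounds (arXiv:2612.31837). A lower bound on output error does not imply one on decisions.

Exact agreement is classical. Every linear classifier on $\{0,1\}^n$ has integer weights of $(\frac12+o(1))n\log_2n$ bits (Muroga et al., 1961), and this is optimal (Håstad, 1994; Alon & Vũ, 1997). By linear programming duality, $O(n)$ inputs certify the lower bound, so it forces a mismatch of order $1/n$. Elementary constructions with geometrically growing weights force order $n$ bits at a small constant mismatch. We know of no earlier superlinear bound at any constant mismatch.

For some distributions, a constant mismatch helps greatly. Under the uniform distribution, $\frac12\log_2n+O_p(1)$ bits suffice (Servedio, 2007; De et al., 2014).

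For arbitrary distributions, the depth-two simulation of Goldmann, Håstad & Razborov (1992) implies that $O(\log n)$ bits give mismatch $\frac12-n^{-O(1)}$. It also shows that polynomially many such units give exact agreement. Our results concern the range between this theorem and Håstad's.

### 1.2. Contributions

- We show that *no constant mismatch below $1/2$ lowers the leading term* of the worst-case weight precision of a linear classifier. This holds at every input precision.
- We extend the lower bound to mismatch $p$ near $1/2$ and to *networks of any depth* with $S$ first-layer threshold units, provided $S/(1-2p)\le n^c$ for a fixed $c<1/2$.
- We prove a *matching upper bound* in this range when $S=1$ or $p\ge1/\log_2n$. One hidden layer suffices.

## 2. Fixed-Point Classifiers

### 2.1. Mismatch Probability

Let $Q=2^{B_A}$. After scaling, the inputs lie in $\mathcal X=\{0,\dots,Q-1\}^n$. The floating-point model is a linear classifier $f:\mathcal X\to\{\pm1\}$. As in Sakr et al. (2017), its parameters are treated as real numbers. For a random input $X$ and a fixed-point classifier $\hat f$, the mismatch probability is
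$$p_m=\Pr\{\hat f(X)\ne f(X)\}.$$
Both classifiers receive the same $B_A$-bit input.

### 2.2. Fixed-Point Networks

A *$B_W$-bit threshold unit* is a function
$$x\mapsto\mathbf 1[u\cdot x>\theta],\qquad u\in\mathbb Z^n,\quad\|u\|_\infty\le2^{B_W-1},\quad\theta\in\mathbb R .$$
An *$S$-unit network* is any function of at most $S$ such units.

A neuron with $B_W$-bit weights and a monotone $b$-bit activation is a function of $2^b-1$ threshold units, whatever its scale factor and bias. Hence a fixed-point network that reads its input only through $N_1$ such neurons is an $N_1(2^b-1)$-unit network. Its later layers may have any size and precision.

### 2.3. Setup

Let $B^*(n,B_A,S,p)$ be the least $B_W$ such that, for every $f$ and every distribution of $X$, some $S$-unit network with $B_W$-bit units has $p_m\le p$. The network may depend on both $f$ and the distribution.

Logarithms have base two. Define
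$$\Phi(\gamma)=n\Big(B_A+\tfrac12\log n-\log\frac1\gamma\Big).$$
Throughout, $c\in(0,1/2)$ is fixed and $n$ is sufficiently large. Asymptotic notation refers to $n\to\infty$ and is uniform in every parameter except $c$. For $n^{-c}\le\gamma\le1$, we have $\Phi(\gamma)=\Theta(n(B_A+\log n))$.

## 3. Bounds on Precision

### 3.1. Lower Bound

Our first result gives pairs of inputs that one real-weight classifier always separates, but that units of lower precision rarely separate.

**Theorem 1.** *Let $B_A\ge1$ and $n^{-c}\le\gamma\le1$. There exist $w\in\mathbb R^n$ and a random pair $X_0,X_1\in\mathcal X$ with*
$$w\cdot X_0=0,\qquad w\cdot X_1=1,$$
*such that every threshold unit $h$ with $B_W\le(1-o(1))\Phi(\gamma)$ satisfies*
$$\Pr\{h(X_0)\ne h(X_1)\}\le\gamma. \tag{2}$$
*Consequently, let $f(x)=\operatorname{sign}(w\cdot x-\frac12)$, and let $X$ be $X_0$ or $X_1$ with equal probability. Every $S$-unit network of this precision has*
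$$p_m\ge\frac{1-S\gamma}{2}. \tag{3}$$

*Proof.* By (2), all $S$ units agree on $X_0$ and $X_1$ with probability at least $1-S\gamma$. The network then errs on one of the two inputs, which gives (3). The full proof of (2) is in Section A of the supplement. Its outline follows.

We construct linear equations $a\cdot w=0$ that force a very large ratio between two weights. The input $X_0$ is a random sum of such vectors $a$ with disjoint supports. The input $X_1$ also switches on a coordinate whose weight is 1.

A low-precision unit that responds to this coordinate must violate some equations. Each violated equation in the sum adds noise to $u\cdot X_0$. About $\gamma^{-2}$ noise terms are enough to hide the extra coordinate.

The difficulty is that the classical construction is a chain, which a quantizer can defeat by violating one equation. We protect the chain with error-correcting codes, using only $o(n)$ of the coordinates for redundancy. The chain is divided into about $\gamma^{-2}$ blocks, which are tested simultaneously. A block of size $s\approx\gamma^2n$ contributes a factor of about $(Q\sqrt s)^s$ to the ratio. The total is about $(\gamma Q\sqrt n)^n=2^{\Phi(\gamma)}$. □

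Take $\gamma=1/\log n$ and fix $\varepsilon>0$. On the resulting example, every linear classifier with $(1-\varepsilon)\Phi(1)$ bits has mismatch at least $\frac12-o(1)$. With $(1+\varepsilon)\Phi(1)$ bits, the mismatch can be zero. Almost all the benefit of precision therefore comes from a vanishing fraction of the bits.

The theorem also limits improvements to (1). The weight term of (1) prescribes $B_W=\frac12\log(E_W/p)+O(1)$. Represent $f$ by the weights in (8) below, scaled into $[-1,1]$. Then $\frac12\log E_W\le(1+o(1))\Phi(1)$. For fixed $0<p<1/2$, no rounding rule, rescaling, or retraining of this classifier can save a constant fraction of the prescribed bits.

### 3.2. Matching Upper Bound

The next result shows that the dependence on $S$ and $p$ in Theorem 1 is correct.

**Theorem 2.** *Let $B_A\ge1$, $S\ge1$, and $0\le p<1/2$ satisfy $S/(1-2p)\le n^c$. Assume $S=1$ or $p\ge1/\log n$. For every linear classifier and every distribution on $\mathcal X$, some network with one hidden layer of at most $S$ threshold units has $p_m\le p$ and*
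$$B_W\le(1+o(1))\,\Phi\Big(\frac{1-2p}{S}\Big).$$
*Its output weights have $O(\sqrt{\log n})$ bits. When $S=1$, it is a linear classifier.*

*Proof.* The full proof is in Section B. The idea is to reduce a multiple of $w$ modulo one, obtaining $u=\lambda w-v$ with $v$ integral. Then $u\cdot x$ differs from $\lambda w\cdot x$ by an integer carry. Four threshold units handle each possible carry.

Minkowski's theorem supplies a $\lambda$ for which most inputs have a carry in $[-K,K]$, at a cost of about $\Phi(1/K)$ bits. A network with $S$ units handles about an $S/K$ fraction of the carries. We therefore take $K\approx S/(1-2p)$. □

**Corollary 3.** *Under the assumptions of Theorem 2,*
$$B^*(n,B_A,S,p)=(1+o(1))\,n\Big(B_A+\tfrac12\log n-\log\frac{S}{1-2p}\Big).$$

*Proof.* Apply Theorem 1 with $\gamma=(1-2p)/(2S)$ and a slightly larger $c$. The right side of (3) then exceeds $p$. Theorem 2 gives the other direction. □

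## 4. Comparison of Precision Requirements

Table 1 lists the consequences for binary inputs.

| Allowed mismatch | Units $S$ | Leading term of $B^*$ | Source |
|---|---|---|---|
| $0$ | $1$ | $\frac12n\log n$ | Muroga et al.; Håstad; Alon & Vũ |
| fixed $p\in(0,\frac12)$ | $1$ | $\frac12n\log n$ | Corollary 3 |
| $\frac12-n^{-a}$ | $1$ | $(\frac12-a)n\log n$ | Corollary 3 |
| fixed $p\in(0,\frac12)$ | $\lceil n^a\rceil$ | $(\frac12-a)n\log n$ | Corollary 3 |

*Table 1: Worst-case bits per weight for $B_A=1$ and fixed $0<a<1/2$.*

One might expect $S$ units to share the work and reduce the precision by a factor of $S$. The last row shows otherwise: halving the precision takes $n^{1/4+o(1)}$ units.

These results are asymptotic and concern worst-case distributions. They do not predict the precision needed on MNIST or CIFAR-10. They also do not cover the networks trained by Sakr et al. (2017), whose first layers have more than $\sqrt n$ neurons.

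## 5. Conclusion

We determined the leading term of the worst-case weight precision of a linear classifier at every constant mismatch below $1/2$. It equals the precision needed for exact agreement. Any guarantee that saves a constant fraction of these bits must therefore use information about the classifier or the data, such as the noise gains in (1). The corresponding trade-off for first layers with more than $\sqrt n$ threshold units is not determined here.

---

# Supplementary Material

## A. Proof of Theorem 1

### A.1. Two Matrices

The first matrix is a multi-bit variant of the constructions of Håstad (1994) and Alon & Vũ (1997).

**Lemma 1.** *Let $s$ be a sufficiently large power of two. There is an invertible $s\times s$ matrix $A=A'+(Q-1)A''$, where $A'$ and $A''$ are $0/1$ matrices with disjoint supports, with the following property. An entry $\rho_0$ of $A^{-1}$ of largest absolute value satisfies $|\rho_0|\ge1$ and*
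$$\log|\rho_0|\ge s\big(B_A+\tfrac12\log s\big)-O(s+B_A\log^2s).$$

*Proof.* Write $s=2^{m+1}$. Split $v\in\mathbb R^s$ into two halves, each indexed by the subsets of $[m]$. On either half define
$$T_\alpha=\sum_{z\supseteq\alpha}v_z,\qquad P_\alpha=\sum_{z:\,|z\cap\alpha|\text{ odd}}v_z .$$
The forms $T_\alpha$ are a coordinate system by Möbius inversion. The binomial theorem gives
$$P_\alpha=\sum_{\emptyset\ne\beta\subseteq\alpha}(-2)^{|\beta|-1}T_\beta. \tag{4}$$

List the sets by nondecreasing size. List each set twice in succession, first for the first half and then for the second. Let $T_r$, $P_r$, and $d_r$ be the two forms and the set size at position $r$. Let $r_0=O(m^2)$ be the first position with $d_r=3$.

Row $r$ of $A$ is $T_r$ for $r\le r_0$, and $T_r+(Q-1)P_{r-1}$ for $r>r_0$. The two summands use different halves. In the coordinates $T_r$, the matrix is unit triangular, so it is invertible.

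Consider column $r_0$ of $A^{-1}$. It has $T_r=0$ for $r<r_0$, $T_{r_0}=1$, and $T_{r+1}=-(Q-1)P_r$ for $r\ge r_0$. Suppose that $|T|$ has at least doubled at every step from $r_0$ to $r$. Then $\sum_{j<r}|T_j|\le|T_r|$, and (4) gives
$$|T_{r+1}|\ge(Q-1)\big(2^{d_r-1}-2^{d_r-2}\big)|T_r|\ge2|T_r| .$$
By induction,
$$\log|T_s|\ge\sum_{r=r_0}^{s-1}(B_A+d_r-3).$$
The form $T_s$ is a single coordinate of $v$, so its value is an entry of $A^{-1}$. Since $\sum_{r=1}^sd_r=sm/2$, the bound follows. □

The second matrix is a standard erasure code, for which we also need control of magnitudes.

**Lemma 2.** *For $1\le t\le q$, there is a $t\times q$ integer matrix $H$ with entries in $[0,4q)$ and the following property. If $e\in\mathbb R^q$ and at most $t$ coordinates of $(e,He)$ exceed $\varepsilon$ in absolute value, then $\|e\|_\infty\le(4q)^{3t}\varepsilon$.*

*Proof.* Take a Cauchy matrix modulo a prime in $[2q,4q)$. Every square submatrix is nonsingular modulo that prime, so it has a nonzero integer determinant.

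Suppose exactly $k\ge1$ coordinates of $e$ exceed $\varepsilon$. Then at least $k$ coordinates of $He$ do not. The corresponding $k\times k$ submatrix maps the large coordinates of $e$ to a vector with entries at most $5q^2\varepsilon$ in absolute value. Cramer's rule bounds those coordinates by $k!\,(4q)^{k-1}5q^2\varepsilon\le(4q)^{3t}\varepsilon$. □

### A.2. Amplifiers

A *system* has real *shared variables* and a collection of *blocks*. Each block has $s$ private variables. There are two kinds of equations.

- A *short equation* is a homogeneous linear equation in shared variables, with integer coefficients whose absolute values sum to at most 3. It has a positive integer multiplicity.
- A *long equation* belongs to a block with private vector $v$. It has the form $a\cdot v=0$ or $a\cdot v=y$, where $a\in\{0,\dots,Q-1\}^s$ and $y$ is shared. Each block has at most $2s$ long equations.

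The *load* is the total multiplicity of the short equations plus the number of long equations that contain a shared variable.

Given an assignment and $\tau>0$, an equation is *violated* if its two sides differ by more than $\tau$. Define
$$V_\tau=(\text{total multiplicity of violated short equations})+\frac{\#\{\text{violated long equations}\}}{2s}.$$

A *$(\rho,\kappa,\mu)$-amplifier*, where $|\rho|,\mu\ge1$, is a system with two distinguished shared variables $y_{\rm in}$ and $y_{\rm out}$ such that:

1. For every value of $y_{\rm in}$, there is an exact solution with $y_{\rm out}=\rho y_{\rm in}$.
2. For every $\tau>0$, every assignment with $V_\tau<\kappa$ satisfies $|y_{\rm out}/\rho-y_{\rm in}|\le\mu\tau$.

We will encode other equations by short ones. Suppose $\sum_ic_iy_i=0$ has integer coefficients $|c_i|<2^b$, with $\nu$ ones in total in the binary expansions of the $|c_i|$. Evaluate its left side by Horner's rule, with a new variable for each step $z'=2z$ or $z'=z\pm y_i$. Require the first and last variables to be zero.

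This *Horner encoding* has at most $b+\nu+2$ short equations. Exact solutions of the original equation extend to it. If none of its equations is violated, then $|\sum_ic_iy_i|\le2^b(b+\nu+2)\tau$.

**Lemma 3.** *There is a $(\rho_0,\kappa_0,\mu_0)$-amplifier with one block and load $O(s/\log s)$, where*
$$\frac1{2\log^2s}\le\kappa_0<1,\qquad\log\mu_0=O(s/\log s).$$

*Proof.* Let $\rho_0=(A^{-1})_{ij}$, and let $\mathbf e_j$ denote a standard basis vector. Impose the $s+1$ long equations $e=0$, where
$$e=(Av-y_{\rm in}\mathbf e_j,\ \ v_i-y_{\rm out}).$$
They have a solution for every $y_{\rm in}$. Because $\rho_0$ is a largest entry of $A^{-1}$, every assignment satisfies
$$|y_{\rm out}/\rho_0-y_{\rm in}|\le(s+1)\|e\|_\infty. \tag{5}$$

Put $t=\lceil s/\log^2s\rceil$ and take the $t\times(s+1)$ matrix $H$ from Lemma 2. Expand in binary the contribution of $A''$ to $He$, and separately the contribution of $A'$ and $v_i$. This gives
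$$(He)_r=\sum_{b=0}^{O(\log s)}2^b(a_{rb}\cdot v+a'_{rb}\cdot v)-H_{rj}y_{\rm in}-H_{r,s+1}y_{\rm out},$$
with $a_{rb}\in\{0,1\}^s$ and $a'_{rb}\in\{0,Q-1\}^s$.

Add long equations $a_{rb}\cdot v=y_{rb}$ and $a'_{rb}\cdot v=y'_{rb}$ with new shared variables. For each $r$, add the Horner encoding of $(He)_r=0$ written in these variables, with multiplicity one. The load is $O(t\log s)$. There are $s+1+O(t\log s)\le2s$ long equations, and solutions of $e=0$ extend to the whole system.

Set $\kappa_0=t/(2s)$. If $V_\tau<\kappa_0$, then no short equation and fewer than $t$ long equations are violated. Each long equation is associated with one coordinate of $(e,He)$. A coordinate with no violated associated equation is at most $s^{O(1)}\tau$ in absolute value. Lemma 2 and (5) give $\mu_0=s^{O(t)}$. □

We next chain amplifiers together and protect the chain with a few extra copies that act on checksums. Checksums for linear operations go back to Huang & Abraham (1984).

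**Lemma 4.** *Suppose there is a $(\rho,\kappa,\mu)$-amplifier with $g$ blocks and load $\Lambda$. For $q\ge2$ and $1\le t\le q$, there is a $(\rho^q,t\kappa,q^{O(t)}\mu)$-amplifier with $(q+t)g$ blocks and load at most $(q+t)\Lambda+O(q^3\lceil\kappa\rceil)$.*

*Proof.* Connect $q$ copies in series, so that copy $b$ has input $y_{b-1}$ and output $y_b$. The new amplifier has input $y_0$ and output $y_q$.

Take the $t\times q$ matrix $H$ from Lemma 2. For each $r\le t$, add another copy with input $z_r$ and output $z'_r$. Attach it by the Horner encodings of
$$z_r=\sum_bH_{rb}y_{b-1},\qquad z'_r=\sum_bH_{rb}y_b,$$
giving every new short equation multiplicity $\lceil\kappa\rceil$. The values $y_b=\rho^by_0$ give $z'_r=\rho z_r$, so they extend to an exact solution. The counts of blocks and load follow from the construction.

Divide the equations into $q+t$ groups, one per copy, placing each encoding with the copy it attaches. If $V_\tau<t\kappa$, fewer than $t$ groups contribute $\kappa$ or more to $V_\tau$. Call the remaining groups good.

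Put $e_b=y_b/\rho-y_{b-1}$. A good series group has $|e_b|\le\mu\tau$. A good checksum group has no violated encoding equation, so
$$|(He)_r|\le|z'_r/\rho-z_r|+q^{O(1)}\tau\le q^{O(1)}\mu\tau.$$
Lemma 2 gives $\|e\|_\infty\le q^{O(t)}\mu\tau$. The claim follows from
$$y_q/\rho^q-y_0=\sum_{b=1}^qe_b/\rho^{b-1}.\qquad\square$$

### A.3. Choice of Parameters

Write $\ell=\log n$ and set
$$q=\lceil2^{\sqrt\ell}\rceil,\qquad t=\lceil q/\ell\rceil.$$
Let $D$ be the least integer with $t^D\ge\ell^5/\gamma^2$, and put $g=(q+t)^D$. Then $D=O(\sqrt\ell)$, and therefore
$$g=(1+o(1))q^D,\qquad g\le(2\ell t)^D\le\gamma^{-2}n^{o(1)}.$$
Let $s$ be the largest power of two not exceeding $n/(\ell g)$. Thus $s\ge\gamma^2n^{1-o(1)}\ge n^{1-2c-o(1)}$.

Start from Lemma 3 and apply Lemma 4 with parameters $(q,t)$ a total of $D$ times. Apply it once more with parameters $(q',1)$, where
$$q'=\big\lfloor(1-\ell^{-1/2})\,n/(gs)\big\rfloor-1=\Theta(\ell).$$
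We obtain a $(\rho,\kappa,\mu)$-amplifier with at most $(1-\ell^{-1/2})n$ private variables. Since $q'q^Ds=(1-o(1))n$, Lemma 1 gives
$$\log|\rho|=q'q^D\log|\rho_0|\ge(1-o(1))\Phi(\gamma),\qquad\kappa=t^D\kappa_0\ge\frac{\ell^3}{2\gamma^2}. \tag{6}$$

At every stage, $\lceil\kappa\rceil$ is at most the number of blocks. Each application of Lemma 4 therefore adds at most $n^{o(1)}$ to the load per block. It also adds at most $n^{o(1)}$ to $\log\mu$. Both quantities remain $O(s/\ell)$.

Finally, let $k=\lceil\log(\mu+1)\rceil$. Add the short equations
$$z_{j+1}=2z_j\quad(0\le j<k),$$
where $z_k=y_{\rm in}$ and the other $z_j$ are new. Give each multiplicity $\lceil\kappa\rceil$. The total load is still $O(n/\ell)$.

The final system has an exact solution with $z_0=1$. Moreover, every assignment satisfies
$$|z_0|\ge2\tau\ \text{ and }\ |y_{\rm out}|<|\rho|\tau\quad\Longrightarrow\quad V_\tau\ge\kappa. \tag{7}$$
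To see this, suppose $|z_0|\ge2\tau$ and $V_\tau<\kappa$. No doubling equation is violated, so $|y_{\rm in}|\ge2^k\tau\ge(\mu+1)\tau$. The amplifier property then gives $|y_{\rm out}|\ge|\rho|\tau$.

### A.4. The Classifier and the Inputs

We turn variables into input coordinates by the expander replacement of Papadimitriou & Yannakakis (1991). We use the following standard fact (see Hoory et al., 2006). There are absolute constants $d,\eta>0$ such that, for every $m\ge1$, some bipartite graph with $m$ vertices on each side has degree at most $d$ and at least $\eta|U|$ edges leaving every vertex set $U$ with $|U|\le m$.

**Coordinates.** Each private variable gets one coordinate. Suppose a shared variable occurs $m$ times, counting multiplicities and absolute values of coefficients. It gets a *cloud* of $m$ positive and $m$ negative coordinates, joined by a graph as above.

The clouds use $O(n/\ell)$ coordinates, so there are at most $n$ coordinates in all. Unused coordinates are zero in $w$ and in every input.

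**Weights.** Fix an exact solution with $z_0=1$. On a private coordinate, $w$ is the value of its variable. On the cloud of a variable with value $y$, it is $y$ at positive coordinates and $-y$ at negative coordinates.

**Checks.** We define vectors $a\in\mathcal X$ with $a\cdot w=0$, called *checks*.

- Repeat each short equation according to its multiplicity. In every short or long equation, move all terms to the left. Replace each occurrence of $y$ or $-y$ by a cloud coordinate of the corresponding sign, using a different coordinate each time. The coefficient vector is an *equation check*.
- Each cloud edge $\{i,j\}$ gives an *edge check* $\mathbf e_i+\mathbf e_j$.

A check contains at most three cloud coordinates. A cloud coordinate lies in at most one equation check and at most $d$ edge checks.

**Inputs.** The cloud of $z_0$ has $L=2\lceil\kappa\rceil$ positive coordinates, which we call *label coordinates*. Make the following independent choices.

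1. Choose a uniformly random label coordinate $I$.
2. In each block, *nominate* at most one long equation check, each with probability $1/(2s)$. Also nominate every short equation check and every edge check.
3. Mark each nominated check with probability $1/2$. *Retain* a marked check if its support avoids $I$ and the supports of all other marked checks.
4. With independent fair bits $\xi_a$, set
$$X_0=\sum_{a\text{ retained}}\xi_aa,\qquad X_1=X_0+\mathbf e_I.$$

The supports are disjoint, so $X_0,X_1\in\mathcal X$. Also $w\cdot X_0=0$ and $w\cdot X_1=1$.

### A.5. Bounding the Separation Probability

Fix $u\in\mathbb Z^n$ with $\|u\|_\infty<|\rho|/3$, and fix a threshold $\theta$. By (6), it suffices to prove (2) for this unit.

Order the label coordinates by decreasing $|u_i|$. Condition on $I$ being the $j$th of them, and put $\sigma=|u_I|$. If $\sigma=0$, the unit never separates the pair. Assume therefore that $\sigma\ge1$.

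Let $R=O(\log n)$ be a positive integer with $(1+\eta/(2d))^R>n$, and define
$$\delta=\frac{\sigma}{7R+2},\qquad\tau=(3R+1)\delta.$$
Then $\sigma=2\tau+R\delta$ and $\tau\ge1/3$. Call a check $a$ *loud* if $|a\cdot u|>\delta$. Let $M$ be the expected number of loud nominated checks.

**Step 1: decoding the clouds.** Give a positive coordinate $i$ the value $u_i$, and a negative coordinate the value $-u_i$. Assign each shared variable a median of the values in its cloud. Assign each private variable its entry of $u$. Call a cloud coordinate *stray* if its value differs from the median by more than $R\delta$.

We claim that a cloud with $E$ loud edges has at most $4E/\eta$ stray coordinates. Let $U_r$ be the set of its coordinates whose values exceed the median by more than $r\delta$. For $r\ge0$, this set contains at most half the cloud.

Suppose $|U_R|>2E/\eta$. For each $0\le r<R$, at least $\eta|U_{r+1}|/2$ of the edges leaving $U_{r+1}$ are not loud. These edges end in $U_r\setminus U_{r+1}$. Hence
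$$|U_r|\ge(1+\eta/(2d))|U_{r+1}|,$$
which gives the contradiction $|U_0|>n$. The same argument below the median proves the claim.

**Step 2: many checks are loud.** We show that $M=\Omega(j)$.

If the assigned value satisfies $|z_0|<2\tau$, then the first $j$ label coordinates are all stray. Step 1 gives $M\ge\eta j/4$.

Otherwise $|z_0|\ge2\tau$. Since $|y_{\rm out}|\le\|u\|_\infty<|\rho|\tau$, (7) gives $V_\tau\ge\kappa$. Every check arising from a violated equation is loud or contains a stray coordinate. If it did neither, the two sides of the equation would differ by at most $\delta+3R\delta=\tau$. Each stray coordinate lies in at most one equation check, so
$$\kappa\le V_\tau\le M+\#\{\text{stray coordinates}\}\le(1+4/\eta)M.$$
Since $j\le L\le4\kappa$, we again obtain $M=\Omega(j)$.

**Step 3: many loud checks are retained.** If $Y$ is a sum of independent Bernoulli variables with mean $m>0$, then
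$$\mathbb E\frac1{1+Y}=\int_0^1\mathbb E\,z^Y\,dz\le\int_0^1e^{-m(1-z)}\,dz\le\frac1m.$$
The number $Z$ of loud nominated checks is such a sum, with mean $M$.

Condition on the nominations. Each nominated check shares coordinates with only $O(1)$ others, and at most $d+1$ of them contain $I$. A greedy choice therefore finds $\Omega(\max\{Z-d-1,0\})$ loud checks that avoid $I$ and whose retention depends on disjoint sets of marks. These checks are retained independently, each with probability $\Omega(1)$.

Let $Z'$ be the number of loud retained checks. The inequality above bounds the conditional expectation of $1/(1+Z')$ by $O(1/(1+Z))$. Applying it again to $Z$ gives
$$\mathbb E\frac1{1+Z'}=O(1/M)=O(1/j).$$

**Step 4: anti-concentration.** We use the lemma of Erdős (1945). If $|b_1|,\dots,|b_m|>\delta$ and the $\xi_i$ are independent fair bits, then $\sum_i\xi_ib_i$ lies in any given interval of length $\delta$ with probability at most
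$$2^{-m}\binom m{\lfloor m/2\rfloor}\le\frac1{\sqrt{m+1}}.$$

The unit separates $X_0$ and $X_1$ only if $u\cdot X_0$ lies in a fixed interval of length $\sigma=(7R+2)\delta$. Condition on the retained checks and on the bits of those that are not loud. The lemma and Jensen's inequality bound the separation probability by
$$(7R+2)\,\mathbb E\frac1{\sqrt{1+Z'}}=O\Big(\frac{\log n}{\sqrt j}\Big).$$
Averaging over $j=1,\dots,L$ and using (6),
$$\Pr\{h(X_0)\ne h(X_1)\}=O\Big(\frac{\log n}{\sqrt\kappa}\Big)=O\Big(\frac\gamma{\sqrt{\log n}}\Big)\le\gamma .$$
This proves Theorem 1. □

## B. Proof of Theorem 2

Reducing weights at several scales and enumerating carries follows Goldmann et al. (1992). Simultaneous Diophantine approximation was used to reduce weights by Frank & Tardos (1987). Here the approximation is adapted to the input distribution, so that it controls the typical carry.

### B.1. Exact Representation

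Put $N=n+1$ and $\bar x=(x,1)$. The polyhedron
$$\{w\in\mathbb R^N: f(x)\,w\cdot\bar x\ge1\text{ for all }x\in\mathcal X\}$$
is nonempty and contains no line, so it has a vertex. As in Muroga et al. (1961), Cramer's rule and Hadamard's inequality give $w\in\mathbb Z^N$ with
$$f(x)\,w\cdot\bar x\ge1\quad(x\in\mathcal X),\qquad\|w\|_\infty\le(Q\sqrt N)^N. \tag{8}$$
This is an exact classifier with $(1+o(1))\Phi(1)$ bits.

Write $\gamma=1-2p$ and $J=\lceil\sqrt{\log n}\rceil$. If $S/\gamma<8^J$, then $\Phi(1)=(1+o(1))\Phi(\gamma/S)$, and (8) proves the theorem. Otherwise put
$$K=\Big\lfloor\frac{S}{\gamma\,8^J}\Big\rfloor\ge1,\qquad r=\frac K{2^JQ\sqrt N}<1,\qquad T=2r^{-N}.$$
Define $Y$ by $Y^J=NQ(Q\sqrt N)^N$. Then $1\le|w\cdot\bar x|\le Y^J$ on $\mathcal X$.

### B.2. Choosing the Weights

Consider the compact symmetric convex set
$$\mathcal B=\{u\in\mathbb R^N:\ \|u\|_\infty\le r,\ \ \mathbb E(u\cdot\bar X)^2\le r^2NQ^2\}.$$
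For $u$ uniform in $[-r,r]^N$, the average of $\mathbb E(u\cdot\bar X)^2$ is at most $r^2NQ^2/3$. Markov's inequality gives $\operatorname{vol}\mathcal B\ge\frac23(2r)^N$. Hence $[-T,T]\times\mathcal B$ has volume greater than $2^{N+1}$.

For each $j=1,\dots,J$, the lattice
$$\Big\{\Big(k,\ \frac{k\,w}{4TY^j}-v\Big):k\in\mathbb Z,\ v\in\mathbb Z^N\Big\}$$
has determinant one. By Minkowski's theorem, it has a nonzero point in $[-T,T]\times\mathcal B$. This point has $k\ne0$ because $r<1$, and by symmetry we may take $k>0$. We obtain
$$u_j=\lambda_jw-v_j\in\mathcal B,\qquad v_j\in\mathbb Z^N,\qquad\frac1{4TY^j}\le\lambda_j\le\frac1{4Y^j}.$$

Put $\varepsilon=1/(16TY)$ and $M=\lceil NQ/\varepsilon\rceil$. Round $u_j$ to the nearest $\tilde u_j\in M^{-1}\mathbb Z^N$. This changes each product $u_j\cdot\bar x$ by at most $\varepsilon/2$. The integer weights $M\tilde u_j$ need at most
$$\log M+O(1)=N\log\frac1r+\log Y+O(B_A+\log n)=(1+o(1))\Phi(\gamma/S)$$
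bits.

### B.3. Enumerating the Carries

Define
$$\phi(z)=\mathbf 1[z>\varepsilon]-\mathbf 1[z>\tfrac12]+\mathbf 1[z>-\varepsilon]-\mathbf 1[z>-\tfrac12].$$
It equals $1$ on $(\varepsilon,\frac12]$, equals $-1$ on $(-\frac12,-\varepsilon]$, and vanishes elsewhere. Set
$$\psi_j(x)=\sum_{k=-K}^K\phi(\tilde u_j\cdot\bar x-k)\in\{0,\pm1\},\qquad F=\sum_{j=1}^J2^{j-1}\psi_j .$$
Then $|F|<2^J$, and $F$ is a linear combination of at most $12JK$ threshold units.

Call $x$ *typical* if $|u_j\cdot\bar x|\le K$ for every $j$. By the definition of $\mathcal B$ and Markov's inequality, $X$ is atypical with probability at most $J4^{-J}$.

Let $x$ be typical, and let $j^*\ge1$ be least with $|w\cdot\bar x|\le Y^{j^*}$. For $j\ge j^*$, we have $|\lambda_jw\cdot\bar x|\le1/4$. The integer $k=-v_j\cdot\bar x$ therefore lies in $[-K,K]$, and $\tilde u_j\cdot\bar x-k$ is within $\varepsilon/2$ of $\lambda_jw\cdot\bar x$. It follows that $\psi_j(x)\in\{0,f(x)\}$.

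For $j=j^*$, we also have $|\lambda_jw\cdot\bar x|\ge4\varepsilon$, so $\psi_{j^*}(x)=f(x)$. The terms with $j<j^*$ total at most $2^{j^*-1}-1$ in absolute value. Thus $f(x)F(x)\ge1$ on typical inputs, and
$$\mathbb E[fF]\ge1-J4^{-J}(1+2^J)\ge\tfrac12. \tag{9}$$

### B.4. Meeting the Budget of $S$ Units

A classifier $\hat f$ has $p_m\le p$ exactly when $\mathbb E[f\hat f]\ge\gamma$. There are three cases.

**Case $S\ge12JK$.** Use $\operatorname{sign}F$. Since $S>1$, we have $p\ge1/\log n$. The mismatch is at most $J4^{-J}\le1/\log n\le p$.

**Case $4\le S<12JK$.** Divide the $2K+1$ carries into groups of at most $\lfloor S/4\rfloor$. At most $24K/S+1\le36JK/S$ groups are needed. By (9), for some $j$ and some group, the corresponding partial sum $\psi$ of $\psi_j$ satisfies
$$\mathbb E[f\psi]\ge\frac S{72J2^JK}\ge\frac{4^J}{72J}\,\gamma\ge\gamma.$$
The function $\psi$ takes values in $\{0,\pm1\}$ and uses at most $S$ units. It is the average of $\operatorname{sign}(\psi+\frac12)$ and $\operatorname{sign}(\psi-\frac12)$. One of these two classifiers has correlation at least $\gamma$ with $f$.

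**Case $S\le3$.** Write each indicator in $\phi$ as $(1+h)/2$, where $h$ is $\pm1$-valued. The constants cancel. Thus $F$ is a combination of $\pm1$-valued threshold units whose coefficients have total absolute value at most $6K2^J$. By (9), one unit or its negation has correlation with $f$ at least
$$\frac1{12K2^J}\ge\frac{4^J}{36}\,\gamma\ge\gamma.$$
This unit is a linear classifier.

In every case, the output weights have $O(J)$ bits. This proves Theorem 2. □
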